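# Ground Completeness of Rule Refinement for Modal Logics with Boolean Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule refinement reduces the branching of a tableau rule by turning conclusions into premises. The known conditions for it certify one fixed model construction. We ask which refinements are complete by any construction at all. We consider modal logics whose boxes are defined by quantifier-free conditions on the accessibility relations, and inputs that may name worlds. Universal frame conditions are allowed if any two variables of each frame rule occur together in a premise. In this setting a refined calculus is complete exactly when its open branches can be completed by a finite table that inspects two worlds at a time and their position in a linear order. Deciding this is NExpTime-complete. Completeness becomes undecidable if the restriction on frame rules is dropped, or if only formula inputs are considered.

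## 1 Introduction

Tableau calculi for modal and description logics are seldom used in the form in which they are read off the semantics. A rule that merely transcribes a truth condition branches over all ways of satisfying it. In practice some conclusions are negated and turned into premises, so that the rule waits for them to appear. It must then be proved that no refutations are lost.

The tableau synthesis framework of Schmidt and Tishkovsky [1] isolates this step under the name *rule refinement*. With a view to automating it, Tishkovsky and Schmidt [2,3] study two conditions that justify a refinement. The general rule refinement condition quantifies over all open branches. The atomic rule refinement condition is syntactic and requires the new premises to be unnegated atoms.

Both conditions ensure that one particular model satisfies each open branch, namely the model that has an edge only where the branch asserts one. A refinement can, however, be complete although this model fails. Consider the box $[\succ]$ over the strict part of a relation $a$, and the rule
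$$\frac{\nu([\succ]p,x)\qquad a(x,y)\qquad \neg a(y,x)}{\nu(p,y)}.\tag{1}$$
If a branch contains $a(c,d)$ and says nothing about $a(d,c)$, the usual model makes $d$ a strict successor of $c$, although the rule has not fired. The rule is nevertheless complete, because the reverse edge can be added to the model.

In this paper we ask which refinements are complete when the model construction is not prescribed, and whether this can be decided. We work with *box logics*, whose modalities are given by quantifier-free conditions on the relations and whose frame conditions are universal and function-free. A calculus is *ground complete* if it refutes every unsatisfiable set of assertions about named worlds. A frame rule is *tight* if any two of its variables occur together in a premise. The results are the following.

- If all frame rules are tight, in particular if there are none, a refined calculus is ground complete exactly when it satisfies a finite *local rule refinement condition*. Under the same assumption, ground completeness is NExpTime-complete.
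- For logics without frame conditions whose boxes are equality-free conjunctions, with one rule each, the criterion says that every face of a certain directed cube has a sink. Whether all relational branching can be removed from these rules is decidable in polynomial time.
- Ground completeness is undecidable without tightness. Completeness for formula inputs is undecidable even without frame conditions.

Related completeness questions arise for hyper tableaux [4], absorption in description logics [5] and trigger selection in SMT solving [6]. Proving completeness by extending partial models is familiar from local theory extensions [7]. Our necessity proof uses structural Ramsey theory to turn an arbitrary solution into a canonical one. This method is due to earlier work on other decision problems, notably by Kolaitis and Vardi [8] and by Bodirsky, Pinsker and Tsankov [9]. We know of no previous exact criterion or complexity classification for rule refinement that leaves the model construction free.

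Sections 2 and 3 introduce the logics and their generated calculi, and Section 4 describes the refinements. The main results are in Section 5. Section 6 gives the cube criterion with examples, Section 7 the undecidability results, and Section 8 closing remarks. The proofs are collected in the Appendix.

## 2 Box logics

Fix relational constants $a_1,\dots,a_m$. We shorten the notation of [2], writing $\nu(\phi,x)$ for "$\phi$ is true at $x$" and $a(x,y)$ for "$y$ is an $a$-successor of $x$". A *frame literal* is $a(x,y)$, $x\approx y$, or the negation of one of these. The complement of a literal $\ell$ is ${\sim}\ell$. A *frame* is a non-empty set with a binary relation for each $a_i$, and $\approx$ always denotes identity.

A *pattern* $\theta(y_0,\dots,y_k)$ is a formula in conjunctive normal form over frame literals in the displayed variables. A *box logic* $L$ is given by finitely many *box patterns*, with $k\ge1$, and finitely many *frame patterns*. Its formulae are built from infinitely many propositional variables using $\neg$, $\vee$ and a $k$-ary connective $[\theta]$ for each box pattern. This connective is specified by
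$$\nu([\theta](p_1,\dots,p_k),y_0)\ \leftrightarrow\ \forall y_1\dots\forall y_k\,\bigl(\theta\rightarrow\nu(p_1,y_1)\vee\dots\vee\nu(p_k,y_k)\bigr).$$
Each frame pattern $\theta$ imposes the *frame condition* $\forall\bar y\,\neg\theta$. An *$L$-model* is a frame satisfying these conditions, together with a valuation. We abbreviate $\neg(\neg\phi\vee\neg\psi)$ by $\phi\wedge\psi$.

The patterns $a_i(y_0,y_1)$ give the boxes $[a_i]$ of $K_m$. Adding $\neg a_i(y_0,y_1)$ gives the logic $K_m(\neg)$ of [2], with double negations on relations cancelled. Every Boolean combination of relations, their converses and the identity yields a box. For instance, $[\succ]$ has the pattern $a(y_0,y_1)\wedge\neg a(y_1,y_0)$.

## 3 Generated tableau calculi

The *literals* of the tableau language are the frame literals and the expressions $\nu(\phi,t)$ and $\neg\nu(\phi,t)$. A rule has a set of premises and a list of denominators, each a set of literals. A rule with no denominators closes the branch. Domain variables range over the terms that occur as arguments of literals on the branch.

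The calculus $T_L$ generated for a box logic $L$ has the four Boolean rules
$$\frac{\nu(\neg p,x)}{\neg\nu(p,x)}\qquad\frac{\neg\nu(\neg p,x)}{\nu(p,x)}\qquad\frac{\nu(p\vee q,x)}{\nu(p,x)\mid\nu(q,x)}\qquad\frac{\neg\nu(p\vee q,x)}{\neg\nu(p,x),\ \neg\nu(q,x)}$$
and closes branches containing complementary literals. Its equality rules add $x\approx x$ and, given $x\approx y$, replace an argument $x$ of a literal by $y$.

For each box pattern $\theta$ there is a *diamond rule*
$$\frac{\neg\nu([\theta](\bar p),y_0)}{Z_1(y_0,\bar f)\cup D\mid\dots\mid Z_l(y_0,\bar f)\cup D}.$$
Here the $Z_j$ are the satisfiable disjuncts of a disjunctive normal form of $\theta$, the $f_i=f_{\theta,i}(\bar p,y_0)$ are Skolem terms, and $D=\{\neg\nu(p_i,f_i):1\le i\le k\}$.

Finally, let $X_1,\dots,X_n$ be the disjuncts of $\neg\theta$, obtained by negating the clauses of $\theta$. A box pattern has a *box rule* and a frame pattern has a *frame rule*. They have the respective forms
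$$\frac{\nu([\theta](\bar p),y_0)\qquad\Pi}{X_1\mid\dots\mid X_n\mid\nu(p_1,y_1)\mid\dots\mid\nu(p_k,y_k)}\qquad\text{and}\qquad\frac{\Pi}{X_1\mid\dots\mid X_n},\tag{2}$$
with $\Pi=\emptyset$.

A *ground input* is a non-empty set of literals whose domain terms are constants. It is *satisfiable* if it is true in an $L$-model under some interpretation of the constants. A *formula input* is a ground input of the form $\{\nu(\phi,c):\phi\in N\}$. A calculus is *ground complete* if finished tableaux for unsatisfiable ground inputs are closed. It is *complete for formula inputs* if this holds for unsatisfiable formula inputs.

The definition of completeness in [2] uses formula inputs. Ground inputs are the assertions about individuals found in description logics, and the example in [2] that rules out refining the box rule of $K_m(\neg)$ is a ground input.

A non-empty set $H$ of ground literals is *saturated* if, for every rule instance over its terms whose premises lie in $H$, some denominator is included in $H$. Open branches of finished tableaux are saturated. Conversely, an input included in a saturated set $H$ has an open tableau, since one can always follow a denominator included in $H$.

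## 4 Refined calculi

A step of *rule refinement* [1] selects a denominator $\{\psi_1,\dots,\psi_j\}$ of a rule and replaces the rule by $j$ rules. The $i$th lacks this denominator and has the additional premise ${\sim}\psi_i$. In [2] such steps are combined with the addition of rules generated from consequences of the specification. The next definition accommodates both operations for rules of the form (2).

A *refined calculus* for $L$ arises from $T_L$ by replacing the box or frame rule of each pattern $\theta$ by finitely many rules of the corresponding form (2). In each of them $\Pi,X_1,\dots,X_n$ are sets of frame literals in the variables of $\theta$, and
$$\neg\theta\wedge\textstyle\bigwedge\Pi\ \rightarrow\ \bigvee_j\bigwedge X_j$$
must be valid. Every refined calculus is therefore sound. A frame rule for $\theta$ is *tight* if any two distinct variables of $\theta$ occur together in a literal of $\Pi$. The usual rules for reflexivity, irreflexivity, symmetry, antisymmetry, and inclusion or disjointness of relations are tight. The rule for transitivity is not.

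The definition leaves out two kinds of refinement, for the following reason.

**Proposition 1.** *Let $T$ be a refined calculus for a box logic $L$.*

1. *If $T$ is not ground complete, it remains so after adding box rules that have a further premise $\neg\nu(p_i,y_i)$.*
2. *If $L$ has no frame conditions, refining a Boolean rule or a diamond rule of $T$ gives a calculus that is not ground complete.*

## 5 Local rule refinement

Fix a refined calculus $T$. We first describe what an open branch says about the relations.

A *partial frame* on a non-empty set $\Delta$ is a set $M$ of frame literals over $\Delta$ that has no complementary pair and whose unnegated equalities are exactly the $c\approx c$ for $c\in\Delta$. We leave these equalities implicit in examples. An atom is *undetermined* if neither it nor its negation is in $M$. A *completion* of $M$ is a frame on $\Delta$ in which $M$ is true. The *minimal completion* makes all undetermined atoms false. It underlies the model $\mathcal I(\mathcal B)$ used in [1,2].

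A tuple $\bar c$ is *passive* for a pattern $\theta$ in $M$ if, for every rule (2) that $T$ has for $\theta$,
$$\Pi(\bar c)\subseteq M\quad\text{implies}\quad X_j(\bar c)\subseteq M\ \text{ for some }j.$$
For a box, this means that its rules demand no conclusion $\nu(p_i,c_i)$. Passivity depends only on the restriction of $M$ to the entries of $\bar c$.

The partial frame $M$ is *admissible* if all tuples are passive for all frame patterns. A completion $F$ of $M$ is *safe* if $F\models\neg\theta(\bar c)$ for every pattern $\theta$ and every tuple $\bar c$ passive for it. In particular, a safe completion of an admissible partial frame satisfies the frame conditions.

For an open branch $\mathcal B$ of a finished tableau, let $\|t\|=\{s:t\approx s\in\mathcal B\}$. Let $M(\mathcal B)$ consist of the frame literals of $\mathcal B$, with each argument $t$ replaced by $\|t\|$.

**Theorem 1.** *For a refined calculus $T$ for a box logic, the following are equivalent.*

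1. *$T$ is ground complete.*
2. *Every finite admissible partial frame has a safe completion.*
3. *Every admissible partial frame has a safe completion.*

*Moreover, $M(\mathcal B)$ is always an admissible partial frame. Any safe completion of it, with $p$ true at $\|t\|$ exactly when $\nu(p,t)\in\mathcal B$, is an $L$-model of $\mathcal B$.*

This criterion concerns partial frames of unbounded size, and it allows the value of one edge to depend on the whole branch. We now restrict that dependence.

Suppose the domain of $M$ is linearly ordered. The *type* of a pair $(c,d)$, possibly with $c=d$, is the isomorphism type of the restriction of $M$ and the order to $\{c,d\}$, with $c$ and $d$ marked. There are finitely many types.

A *default table* $\delta$ assigns a set of relational constants to each type. The set must contain $a$ if $a(c,d)\in M$, and must omit $a$ if $\neg a(c,d)\in M$. The table defines a completion $\delta(M)$, in which $a(c,d)$ holds exactly when $a$ is assigned to the type of $(c,d)$. Let $K$ be the maximum of $2$ and the numbers of variables of the patterns.

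> **Local rule refinement condition:** There is a default table $\delta$ such that $\delta(M)$ is safe for every linearly ordered admissible partial frame $M$ with at most $K$ elements.

**Theorem 2.** *Let $T$ be a refined calculus for a box logic.*

1. *If a table $\delta$ witnesses the local rule refinement condition, then $T$ is ground complete. Indeed, $\delta(M(\mathcal B))$ is safe for every open branch $\mathcal B$ of a finished tableau and every linear order on its domain.*
2. *If all frame rules of $T$ are tight and $T$ is ground complete, then the local rule refinement condition holds.*

Thus, for tight frame rules, any proof of ground completeness can be replaced by a table and a finite check.

Atomic rule refinement corresponds to the table of the minimal completion. Its new premises are unnegated atoms, which hold in the minimal completion only if they belong to $M$. At a passive tuple this completion therefore satisfies the implications $\bigwedge\Pi\to\bigvee_j\bigwedge X_j$ of all the refined rules, and together they imply $\neg\theta$.

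The linear order cannot be dispensed with. Consider the tight rules
$$\frac{\neg a(x,y)}{a(y,x)}\qquad\qquad\frac{a(x,y)\quad a(y,x)}{x\approx y}\tag{3}$$
for a total antisymmetric relation. On admissible partial frames, a safe table adds all loops. Where neither of two distinct elements is asserted to be a successor of the other, it adds the edge from the smaller to the larger. A table ignoring the order could not make this choice.

**Theorem 3.** *Given the patterns and the box and frame rules of a refined calculus whose frame rules are tight, deciding ground completeness is NExpTime-complete. Hardness holds already for logics without frame conditions and calculi obtained from $T_L$ by eight steps of rule refinement.*

## 6 Rule refinement for conjunctive patterns

Call a refined calculus *simple* if every pattern $\theta$ is a conjunction of equality-free literals, viewed as a set, and has exactly one rule (2), in which $\Pi\subseteq\theta$ and the $X_j$ are the singletons $\{{\sim}\ell\}$ for $\ell\in\theta\setminus\Pi$. For these calculi two elements suffice, however many variables the patterns have.

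Take a pattern $\theta$, a premise $\ell\in\Pi$ of its rule, and a substitution $e$ of elements of $\{1,2\}$ for the variables of $\ell$. The other variables are left unchanged. If $\theta e$ contains no complementary pair, we call the set of its variable-free literals a *core* with *pivot* $\ell e$.

The frames on $\{1,2\}$ are the vertices of a cube of dimension $4m$. Whenever a vertex satisfies a core, draw an arc from it to the vertex obtained by flipping the atom of the pivot. A *face* is the set of completions of a partial frame on $\{1,2\}$. A *sink* of a face is one of its vertices that has no arc to another of its vertices.

> **Sink condition:** Every face of the cube has a sink.

This is a relaxation of the defining property of unique sink orientations [12]. Edges may remain unoriented, and a face may have several sinks.

**Theorem 4.** *A simple calculus satisfying the sink condition is ground complete. If the logic has no frame conditions, the converse also holds.*

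Two sets of literals *clash* in an atom if one contains the atom and the other its negation. The following criterion is related to the notion of a blocked clause [13].

**Corollary 1.** *Let $T$ be a simple calculus for a logic without frame conditions, with $\Pi=\theta$ in every box rule. Then $T$ is ground complete if and only if no two cores clash in exactly one atom. This is decidable in polynomial time.*

The cores of rule (1) are $\{a(1,2),\neg a(2,1)\}$ and $\{a(2,1),\neg a(1,2)\}$. They clash in two atoms, so the rule is ground complete. It stays so when $[a]$ is added with its unrefined rule, which contributes no cores. Yet the input $[\succ]p\wedge\neg[a]p$ then has an open branch that is false in $\mathcal I(\mathcal B)$. Hence neither condition of [2] can justify (1). Exchanging $a$ with its complement does not make the refinement atomic either, since both signs occur among the premises.

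Theorem 4 also gives new refinements of frame rules. Transitivity of the strict part of $a$ can be handled by the two non-branching rules
$$\frac{a(x,y)\quad\neg a(y,x)\quad a(y,z)\quad\neg a(z,y)}{a(x,z)}\qquad\frac{a(x,y)\quad\neg a(y,x)\quad a(y,z)\quad\neg a(z,y)}{\neg a(z,x)},$$
because their cores are those of (1). Atomic refinement leaves these rules with three and two denominators respectively.

The refined calculus for $K_m(\neg)$ in [2] retains a branching rule for $[\neg a]$ that ranges over all terms of the branch. Within our class of calculi such a rule is unavoidable.

**Corollary 2.** *In every ground complete refined calculus for $K_m(\neg)$, and for every relational constant $a$, one of $[a]$ and $[\neg a]$ has a branching box rule in which $\Pi$ contains only trivial equalities $y_i\approx y_i$.*

## 7 Limits of decidability

Part 2 of Theorem 2 fails without tightness. Add the rule $a(x,y),a(y,z)\,/\,a(x,z)$ to (3). Every admissible partial frame has a safe completion, because partial orders extend to linear orders.

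No table is safe, however. On $1<2<3$, consider the partial frames $\{a(3,1)\}$ and $\{a(1,3)\}$. In both, the pairs $(1,2)$ and $(2,3)$ have one and the same type. Whichever way a table orients this type, it creates a cycle in one of the two partial frames.

In fact there is no decidable replacement for the local condition.

**Theorem 5.** *Ground completeness is undecidable for refined calculi whose frame rules need not be tight, even if the frame rules are left unrefined.*

Ground completeness implies completeness for formula inputs, so our sufficient conditions apply to the latter too. An exact decidable criterion for it does not exist.

**Theorem 6.** *Completeness for formula inputs is undecidable for simple calculi of logics without frame conditions. This holds even for calculi obtained from $T_L$ by atomic refinements and one further step of rule refinement.*

## 8 Concluding remarks

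For box logics with tight frame rules, the verification of a refined calculus for ground inputs can be fully automated. A successful check also returns a model construction. Atomic rule refinement corresponds to one particular default table, and other tables justify rules that wait for negative information.

Two extensions remain untreated. The first is frame conditions with existential quantifiers, such as the immediate predecessor condition of [2]. The second is connectives that quantify over a variable without testing a separate argument there. Our necessity proofs use those arguments to address individual tuples. It would also be useful to know whether ground completeness stays decidable when the only non-tight frame rules are transitivity rules.

## Appendix: Proofs

### Proof of Theorem 1

We begin with the last assertion. By the equality rules, $\approx$ is an equivalence relation on the terms of $\mathcal B$, and membership of a literal in $\mathcal B$ depends only on the classes of its arguments. Since $\mathcal B$ is open, $M(\mathcal B)$ is a partial frame. Saturation under the frame rules makes it admissible.

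Let $F$ be a safe completion, equipped with the stated valuation. It satisfies the frame conditions. We show by induction on $\phi$ that all literals $\nu(\phi,t)$ and $\neg\nu(\phi,t)$ of $\mathcal B$ are true. Variables and Boolean connectives are immediate from saturation.

If $\neg\nu([\theta](\bar\phi),t)\in\mathcal B$, the diamond rule supplies terms $\bar f$ with some $Z_j(t,\bar f)\subseteq\mathcal B$ and all $\neg\nu(\phi_i,f_i)\in\mathcal B$. Then $\theta$ holds at their classes, and the box formula is false by induction.

Suppose $\nu([\theta](\bar\phi),t_0)\in\mathcal B$ and $F\models\theta(\|t_0\|,\dots,\|t_k\|)$. By safety this tuple is not passive. So some rule for $\theta$ has $\Pi(\bar t)\subseteq\mathcal B$ and no $X_j(\bar t)\subseteq\mathcal B$. Saturation gives $\nu(\phi_i,t_i)\in\mathcal B$ for some $i$, and this literal is true by induction. The last assertion follows, and with it the implication $3\Rightarrow1$.

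For $2\Rightarrow3$, regard the atoms $a(c,d)$ as propositional variables. A safe completion of $M$ is an assignment satisfying $M$ and the formulae $\neg\theta(\bar c)$ for passive $\bar c$. Finitely many of these requirements concern only a finite restriction of $M$. This restriction is admissible, and passivity is unchanged in it. Propositional compactness applies.

For $1\Rightarrow2$, let $M$ be a finite admissible partial frame, and treat its elements as constants. Extend $M$ to a ground input $H$ as follows.

- For each element $c$, take a fresh variable $u_c$. Add $\nu(u_c,c)$, and $\neg\nu(u_c,d)$ for all $d\ne c$.
- For each box pattern $\theta$ and each tuple $\bar c$ passive for it, take fresh variables $q_1,\dots,q_k$ and put $E_i=q_i\vee q_i$. Add $\nu([\theta](\bar E),c_0)$. For each $i$, add $\neg\nu(q_i,c_i)$, and both $\nu(E_i,d)$ and $\nu(q_i,d)$ for all $d\neq c_i$.

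The set $H$ is saturated. This is clear for the Boolean, closure, equality and diamond rules, and admissibility takes care of the frame rules. Consider a box rule for the formula introduced for $\bar c$, instantiated at $(c_0,d_1,\dots,d_k)$. If some $d_i\neq c_i$, then $\nu(E_i,d_i)\in H$. Otherwise the tuple is $\bar c$, and passivity supplies a denominator whenever the premises are present.

So $H$ has an open tableau, and by ground completeness it has an $L$-model. The variables $u_c$ force the constants to denote distinct worlds. The frame induced on these worlds is therefore a completion of $M$. It inherits the frame conditions, which are universal. If $\bar c$ is passive for a box pattern $\theta$, then $[\theta](\bar E)$ is true at $c_0$ while each $E_i$ is false at $c_i$. Hence $\theta(\bar c)$ is false, and the completion is safe. ∎

### Proof of Proposition 1

If $T$ is not ground complete, Theorem 1 gives a finite admissible $M$ without a safe completion. The saturated set $H$ constructed above is then unsatisfiable. It contains no literal $\neg\nu(E_i,d)$, so it is also saturated under the added rules. This proves part 1.

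For part 2, put $\top=q\vee\neg q$ and $\bot=\neg\top$. Among the unsatisfiable literals
$$\nu(\neg\top,c),\quad\neg\nu(\neg\bot,c),\quad\nu(\bot\vee\bot,c),\quad\neg\nu(\top\vee\top,c),\quad\neg\nu([\theta](\top,\dots,\top),c),$$
choose the one to which the rule being refined applies. Together with $c\approx c$ it forms a saturated set, because every replacement rule requires a further premise that is absent. That premise cannot be $c\approx c$, since the satisfiable disjuncts $Z_j$ do not contain $y_0\not\approx y_0$. ∎

### Proof of Theorem 2

For part 1, let $M$ be any linearly ordered admissible partial frame, and let $\bar c$ be passive for $\theta$. The restriction $M'$ of $M$ to the entries of $\bar c$ is admissible and has at most $K$ elements, and $\bar c$ is passive in it. Thus $\delta(M')\models\neg\theta(\bar c)$. Types are preserved by restriction, so $\delta(M')$ is the restriction of $\delta(M)$. Hence $\delta(M)$ is safe, and Theorem 1 applies.

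For part 2 we use the Nešetřil–Rödl theorem [10], in the formulation of [11, Theorem 1.2]. The *free amalgam* of two relational structures that agree on their possibly empty intersection is their union, with no further tuples. A *copy* is an isomorphic induced substructure.

> Let $\mathcal K$ be a class of finite relational structures closed under isomorphism, induced substructures and free amalgams. For all linearly ordered members $A,B$ of $\mathcal K$ and all $r\geq1$, there is a linearly ordered member $C$ with the following property. For every $r$-colouring of the copies of $A$ in $C$, there is a copy of $B$ in which all copies of $A$ have the same colour.

We write $C\to(B)^A_r$ for this property. Represent partial frames by binary relations recording the literals $a(c,d)$, $\neg a(c,d)$ and $c\not\approx d$. Let $\mathcal K$ consist of the finite admissible partial frames and the empty structure. It is closed under isomorphism and induced substructures.

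Let $M$ be the free amalgam of $M_1,M_2\in\mathcal K$, and suppose $\Pi(\bar c)\subseteq M$ for a frame rule. By tightness, any two distinct entries of $\bar c$ occur together in a literal of $M$. Hence all entries lie in $M_1$ or all lie in $M_2$. Admissibility of that part gives some $X_j(\bar c)\subseteq M$. So $M\in\mathcal K$.

If no admissible partial frame exists, the local condition is vacuous. Otherwise let $U$ be a disjoint union of all linearly ordered admissible partial frames with at most $K$ elements, one from each isomorphism class, ordered so as to extend their orders. Let $A_1,\dots,A_s$ be those among them with one or two elements. Put $C_0=U$ and choose ordered members of $\mathcal K$ with
$$C_i\to(C_{i-1})^{A_i}_{4^m}\qquad(1\le i\le s).$$

By Theorem 1, $C_s$ has a safe completion $F$. For $c\le d$, colour $\{c,d\}$ by the pair
$$\bigl(\{a:F\models a(c,d)\},\ \{a:F\models a(d,c)\}\bigr).$$
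Descending through copies of $C_{s-1},\dots,C_0$, we obtain a copy $U'$ of $U$ in which, for each $i$, all copies of $A_i$ have one colour. Thus for $c,d$ in $U'$ the set $\{a:F\models a(c,d)\}$ depends only on the type of $(c,d)$.

Let $\delta$ assign this set to that type, and let it follow the minimal completion on types not occurring in $U'$. Since $F$ is a completion, $\delta$ is a default table. The frame $\delta(U')$ is the restriction of $F$ to $U'$. Every ordered admissible $M$ with at most $K$ elements has a copy in $U'$, and restrictions of safe completions are safe. Therefore $\delta(M)$ is safe. ∎

### Proof of Theorem 3

By Theorem 2 it suffices, for the upper bound, to check the local condition. There are $2^{O(m)}$ types, so a table can be guessed in exponential time. Up to isomorphism there are at most $K\cdot3^{mK^2}2^{K^2}$ ordered partial frames with at most $K$ elements, each with at most $K^K$ tuples per pattern. Their admissibility, and the safety of their completions by the table, can be checked in exponential time.

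The lower bound uses a construction that we need again for Theorem 5. Let $\lambda_1,\dots,\lambda_j$ be equality-free frame literals, and let $\chi$ be in disjunctive normal form. The *delayed box* for $(\lambda_1,\dots,\lambda_j;\chi)$ has the pattern $\theta$ with
$$\neg\theta=(\lambda_1\wedge\dots\wedge\lambda_j)\vee\lambda_1\vee\dots\vee\lambda_j\vee\chi.$$
Its rules result from one refinement step on the first denominator. They have $\Pi=\{{\sim}\lambda_i\}$ for $i=1,\dots,j$.

**Lemma 1.** *A completion of $M$ satisfies $\neg\theta$ at all tuples passive for this box if and only if it satisfies $\lambda_1\vee\dots\vee\lambda_j\vee\chi$ at all tuples at which the atoms of $\lambda_1,\dots,\lambda_j$ are all undetermined.*

*Proof.* The displayed disjunction is equivalent to $\neg\theta$. A tuple of the second kind is passive, since no premise is present. At any other passive tuple, either some $\lambda_i$ is in $M$, or some ${\sim}\lambda_i$ is in $M$ and passivity gives a denominator included in $M$. In both cases every completion satisfies $\neg\theta$ there. ∎

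We reduce from oracle-3-satisfiability, which is NExpTime-complete [14]. An instance is a Boolean formula $\psi(z,b_1,b_2,b_3,t_1,t_2,t_3)$, where $z$ is a block of $r$ variables, each $b_i$ is a block of $s$ variables, and the $t_i$ are single variables. The question is whether some $A:\{0,1\}^s\to\{0,1\}$ satisfies
$$\psi(z,b_1,b_2,b_3,A(b_1),A(b_2),A(b_3))\quad\text{for all }z,b_1,b_2,b_3.$$
We may assume that $\psi$ is in disjunctive normal form and that each disjunct mentions $z$. To achieve this, add a variable to $z$ for each subformula, and state that one of these variables violates its defining equivalence or that the variable for $\psi$ is true.

Let $n=\max(r,s)$, and take relational constants $e_1,\dots,e_n,P$. The *address* of an element $c$ of a frame is the bit string $e_1(c,c),\dots,e_n(c,c)$. For $t\in\{0,1\}^3$, obtain $\chi_t(y_0,\dots,y_3)$ from $\psi$ by reading $z$ from the first $r$ address bits of $y_0$, reading $b_i$ from the first $s$ address bits of $y_i$, and substituting $t$. Let $\lambda_{t,i}$ be the literal stating that $P(y_i,y_i)$ does not have the value $t_i$. Let $T$ have the eight delayed boxes for $(\lambda_{t,1},\lambda_{t,2},\lambda_{t,3};\chi_t)$ and no frame conditions. These patterns and box rules are computable in polynomial time.

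Suppose $A$ is a solution and $M$ is a partial frame. First make all undetermined atoms false, except those of the form $P(c,c)$. Then give each undetermined $P(c,c)$ the value of $A$ on the first $s$ address bits of $c$.

Consider a tuple at which the three atoms $P(c_i,c_i)$ were undetermined. If all three $\lambda_{t,i}$ are false there, then $t$ lists the values of $A$ at the three addresses, so $\chi_t$ holds. By Lemma 1 the completion is safe, and by Theorem 1 the calculus is ground complete.

Conversely, suppose $T$ is ground complete. Let $M$ have domain $\{0,1\}^n$, and let it determine only that each element is its own address. Take a safe completion, and let $A(b)$ be the value of $P(c,c)$ at $c=b0^{n-s}$. Given $z,b_1,b_2,b_3$, apply Lemma 1 to the tuple of their paddings with zeros, with $t_i=A(b_i)$. All $\lambda_{t,i}$ are false there, so $\chi_t$ holds. Hence $A$ is a solution. ∎

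### Proof of Theorem 4

If a completion $F$ of $M$ satisfies $\theta(\bar c)$, then $M$ contains no ${\sim}\ell(\bar c)$ with $\ell\in\theta$. For a simple calculus, $F$ is therefore safe exactly when, for all patterns and tuples,
$$F\models\theta(\bar c)\quad\text{implies}\quad\Pi(\bar c)\subseteq M.\tag{4}$$
Also, a vertex of the face given by a partial frame $M_0$ is a sink exactly when every core it satisfies has its pivot in $M_0$.

Assume the sink condition, and let $M$ be any partial frame. We define a completion $F$ in two stages.

1. For each element $c$, identify $c$ with $1$. Choose a sink of the face given by the restriction of $M$ to $c$, and take from it the values of the atoms $a(c,c)$.
2. For each two-element set $\{c,d\}$, fix an identification with $\{1,2\}$. Choose a sink of the face given by the restriction of $M$ to $\{c,d\}$ together with the values chosen in stage 1. Take from it the values of the atoms $a(c,d)$ and $a(d,c)$.

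Suppose $F\models\theta(\bar c)$ and $\ell\in\Pi$. Consider the stage that fixed the atom of $\ell(\bar c)$. The identification used there turns $\bar c$ into a substitution $e$ for the variables of $\ell$. The set $\theta e$ has no complementary pair, since otherwise $\theta(\bar c)$ would have one.

The resulting core mentions only the elements of $\ell e$, so the chosen sink satisfies it. Hence $\ell e$ is among the literals defining the face. In stage 1 these all come from $M$. In stage 2 the literal $\ell e$ has two distinct arguments, so again it comes from $M$. Thus (4) holds, and $T$ is ground complete by Theorem 1.

Conversely, suppose there are no frame conditions and $T$ is ground complete. Let $M_0$ be a partial frame on $\{1,2\}$. For each triple $(\theta,\ell,e)$ that gives a core, extend $e$ to a substitution $e'$ by mapping the other variables of $\theta$ to distinct new elements. Use different new elements for different triples. Add to $M_0$ all literals of $\theta e'$ that mention a new element.

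The result $M$ is a partial frame, and its restriction to $\{1,2\}$ is $M_0$. It is admissible because there are no frame conditions, so it has a safe completion $F$. If the restriction of $F$ to $\{1,2\}$ satisfies the core of $(\theta,\ell,e)$, then $F\models\theta e'$. By (4) the pivot is in $M$, hence in $M_0$. This restriction of $F$ is therefore a sink of the face. ∎

### Proof of Corollary 1

Since $\Pi=\theta$, every literal $\ell'e$ of a core $\kappa$ is the pivot of a core included in $\kappa$: restrict $e$ to the variables of $\ell'$. Hence a completion of $M_0$ is a sink exactly when all cores it satisfies are included in $M_0$.

Suppose $\kappa$ and $\kappa'$ clash in exactly one atom. Let $M_0$ be their union without the two literals on that atom. Each completion of $M_0$ satisfies $\kappa$ or $\kappa'$, and neither is included in $M_0$. This face has no sink.

Conversely, suppose the face of $M_0$ has no sink. Choose a vertex $F$ in it satisfying as few cores as possible. It satisfies a core $\kappa$ with some $\lambda\in\kappa\setminus M_0$. Flipping the atom of $\lambda$ gives another vertex of the face, which falsifies $\kappa$. By minimality this vertex satisfies a core $\kappa'$ that is false in $F$. Then ${\sim}\lambda\in\kappa'$, and all other literals of $\kappa'$ are true in $F$. So $\kappa$ and $\kappa'$ clash in exactly one atom.

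Theorem 4 gives the equivalence. Each premise yields at most four cores, which gives the time bound. ∎

### Proof of Corollary 2

Take the partial frame on two elements $c,d$ containing only the trivial equalities. If $(c,d)$ were passive for both $[a]$ and $[\neg a]$, a safe completion would satisfy both $\neg a(c,d)$ and $a(c,d)$. So one of these boxes has a rule whose set $\Pi$ consists of trivial equalities. The negation of its pattern is satisfiable, so the validity requirement of Section 4 forces $n\geq1$. The rule thus has at least two denominators. ∎

### Proof of Theorem 5

It is undecidable whether a finite non-empty set of Wang tiles tiles the plane [15]. By compactness, this is equivalent to tiling $\mathbb N^2$, and to tiling all finite squares.

Take relational constants $\le_1,\le_2,h,v$ and one constant for each tile $\tau$. The frame conditions are the clauses stating that $\le_1$ and $\le_2$ are total and transitive, and the clauses of
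$$h(x,y)\rightarrow x\le_2y\ \wedge\ y\le_2x\ \wedge\ \neg(y\le_1x)\ \wedge\ (z\le_1x\vee y\le_1z).$$
We add the same clauses for $v$, with the indices exchanged. Each clause gives a frame pattern, whose rule is left unrefined. An admissible partial frame then contains a literal of every instance of every clause.

The boxes are the following delayed boxes in the variables $y_0,y_1$:

- one with the literals $\tau(y_0,y_0)$ for all tiles $\tau$, and $\chi$ the empty disjunction;
- one for $(\neg\tau(y_0,y_0),\neg\tau'(y_1,y_1);\neg h(y_0,y_1))$ whenever $\tau'$ may not stand to the right of $\tau$;
- the analogous boxes for $v$ and vertical mismatches.

Suppose $\mathbb N^2$ has a tiling, and let $M$ be a finite admissible partial frame. Complete $\le_1,\le_2,h,v$ minimally. The frame conditions then hold. Let $\rho_i(c)$ be the number of equivalence classes of $\le_i$ strictly below $c$. Along an $h$-edge the pair $(\rho_1,\rho_2)$ increases by $(1,0)$, and along a $v$-edge by $(0,1)$.

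Make an undetermined atom $\tau(c,c)$ true exactly when $\tau$ is the tile at $(\rho_1(c),\rho_2(c))$. Make the remaining undetermined atoms false. By Lemma 1 this completion is safe. By Theorem 1 the calculus is ground complete.

Conversely, suppose the calculus is ground complete. On a finite square, determine $\le_1,\le_2$ as the coordinate preorders and $h,v$ as the successor relations, including all their negative literals. Leave the tile atoms undetermined. This partial frame is admissible, so it has a safe completion. By Lemma 1 every cell receives at least one tile, and all tiles received by adjacent cells match. Choosing one tile per cell tiles the square. ∎

### Proof of Theorem 6

It is undecidable whether two context-free grammars generate a common word [16]. We may assume that they are in Chomsky normal form without empty productions, that their sets of nonterminals are disjoint, and that their start symbols $S_1,S_2$ occur on no right-hand side. We encode productions by rules on paths, as is customary for Datalog [17].

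The relational constants are the terminals, the nonterminals and a new symbol $P$. The box patterns are

- $b(y_0,y_1)$ for each terminal $b$;
- $\theta_{A\to b}=b(y_0,y_1)\wedge\neg A(y_0,y_1)$ for each production $A\to b$;
- $\theta_{A\to BC}=B(y_0,y_1)\wedge C(y_1,y_2)\wedge\neg A(y_0,y_2)$ for each production $A\to BC$;
- $\theta^+=S_1(y_0,y_1)\wedge S_2(y_0,y_1)\wedge P(y_0,y_1)$;
- $\theta^-=S_1(y_0,y_1)\wedge S_2(y_0,y_1)\wedge\neg P(y_0,y_1)$.

By atomic refinements, make all unnegated literals of each pattern premises of its box rule. By one further step, make $\neg P(y_0,y_1)$ a premise of the rule for $\theta^-$. We show that the resulting simple calculus $T$ is complete for formula inputs exactly when the two languages are disjoint.

*Suppose the languages are disjoint.* Let $\mathcal B$ be an open branch of a finished tableau for a formula input. No non-trivial equality is derived, so we identify terms with their classes.

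The unnegated relational atoms introduced by an application of a diamond rule lie on a path from an existing term through one or two new Skolem terms. Together these paths form a tree on the terms of $\mathcal B$. Label each edge by the relational constants that its diamond rule asserts to hold on it. Edges coming from $\theta^\pm$ have labels in $\{S_1,S_2,P\}$, and every other edge has exactly one label.

All further unnegated relational atoms are derived by the box rules for productions. By induction on their derivation, if $A(s,t)\in\mathcal B$ for a nonterminal $A$, then there is a downward path from $s$ to $t$ on which some choice of labels spells a sentential form derivable from $A$.

Suppose $S_1(s,t),S_2(s,t)\in\mathcal B$. If the unique path from $s$ to $t$ had no edge from $\theta^\pm$, it would spell a single word derivable from both start symbols. This word would consist of terminals, contrary to disjointness. So the path has such an edge. The only sentential form derivable from $S_1$ that contains $S_1$, $S_2$ or $P$ is $S_1$ itself. The path therefore consists of that edge alone, and its diamond rule has determined $P(s,t)$.

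It follows that the minimal completion of $M(\mathcal B)$ satisfies (4) for $\theta^-$. It satisfies (4) for the other patterns because their premises are unnegated atoms. By the last assertion of Theorem 1, the input is satisfiable.

*Suppose the languages share a word $b_1\dots b_n$.* Fix a parse tree for it in each grammar. Say that a node *spans* $(i,l)$ if it covers the letters $b_{i+1}\dots b_l$. Take propositional variables $q_0,\dots,q_n$, and let $\Gamma_i$ consist of

- $[\theta_{A\to b}]q_{i+1}$ for each node using $A\to b$ and spanning $(i,i+1)$;
- $[\theta_{A\to BC}](q_j,q_l)$ for each node using $A\to BC$ whose children span $(i,j)$ and $(j,l)$;
- $[\theta^+]q_n$ and $[\theta^-]q_n$, if $i=0$.

For $i=n,\dots,0$ put
$$\psi_i=\neg q_i\wedge\bigwedge_{j\neq i}q_j\wedge\bigwedge\Gamma_i\wedge\neg[b_{i+1}]\neg\psi_{i+1},$$
omitting the last conjunct when $i=n$.

A model of $\psi_0$ contains a path $c_0,\dots,c_n$ labelled $b_1\dots b_n$ with $\psi_i$ true at $c_i$. Since $q_j$ is false at $c_j$, induction on the parse trees gives $A(c_i,c_l)$ for each node labelled by a nonterminal $A$ and spanning $(i,l)$. In particular $S_1(c_0,c_n)$ and $S_2(c_0,c_n)$ hold. Whatever the value of $P(c_0,c_n)$, one of $[\theta^\pm]q_n$ is then false at $c_0$. So $\psi_0$ is unsatisfiable.

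Now decompose $\nu(\psi_0,c_0)$ by the Boolean and diamond rules. No branching occurs, and Skolem terms $c_1,\dots,c_n$ are introduced. Add the trivial equalities and the atoms $A(c_i,c_l)$ for the nonterminal nodes of both parse trees. Call the resulting set $H$.

The set $H$ has no complementary pair. It contains no negated frame literal, and its $\nu$-literals at $c_i$ are all true under one Boolean assignment to the variables and box formulae. Consider an instance of the box rule for a formula in $\Gamma_i$, with arguments $q_{j_1},\dots,q_{j_k}$.

- At a tuple other than $(c_i,c_{j_1},\dots,c_{j_k})$, one of its conclusions $\nu(q_j,c_l)$ has $l\ne j$ and so lies in $H$.
- At that tuple, the rule for a production has its relational conclusion in $H$, and the rules for $\theta^\pm$ lack their premise on $P$.

Thus $H$ is saturated, and the unsatisfiable formula $\psi_0$ has an open tableau. ∎
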